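# Speeding Up Subsampling MCMC by Redrawing the Whole Subsample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling MCMC estimates the likelihood of $n$ observations from $m$ of them, with $m$ chosen to control the variance of the log-likelihood estimator. We ask whether this control is necessary and show that it is not. The bias correction of Quiroz, Kohn, Villani and Tran makes the sampled indices independent given the parameter and one Gaussian variable. The whole subsample can therefore be redrawn exactly, with about $1.65m$ evaluations and no knowledge of bounds on the likelihood. Let $A$ measure the size of the control variate residuals and $B$ their change over one posterior standard deviation. We prove, with constants free of the dimension, that the posterior error is $O(A^2B/m^2)$ and that the resulting Gibbs sampler has inefficiency factor $1+O(B^2/m)$. For $1\le B\le A$, a subsample of order $A\sqrt B+B^2$ thus suffices, whereas the variance rule asks for $A^2$. In regular models the error bound cannot be improved in general, and every reversible sampler that makes one data-independent proposal for the subsample per parameter update costs at least order $AB$. In generalized linear models with $p\ge\sqrt n$ parameters, the subsample size falls from $p^3/n$ to $p^2/n^{3/4}$, up to logarithms.

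## 1. Introduction

A Metropolis–Hastings (MH) iteration ordinarily reads all $n$ observations. Subsampling methods read only $m$. Their value depends on how small $m$ can be before the chain stops mixing or its target moves away from the posterior.

**Subsampling MCMC.** Quiroz, Kohn, Villani and Tran (2019), henceforth QKVT, use control variates to estimate the log-likelihood from a vector $u$ of $m$ random indices. They subtract half the estimated variance and exponentiate. The result enters a pseudo-marginal (PM) algorithm (Andrieu and Roberts, 2009), which samples $u$ jointly with the parameter $\theta$ and targets a perturbed posterior.

**Variance of the estimator and the subsample size.** The usual rule chooses $m$ so that the log-likelihood estimator has variance near one (Pitt et al., 2012; Rudolf et al., 2024). Correlated and block proposals tolerate more variance by changing $u$ slowly (Deligiannidis et al., 2018; Tran et al., 2016). QKVT end by suggesting that $u$ and $\theta$ be updated in turn. Dang et al. (2019) do this with Hamiltonian moves for $\theta$, but still renew $u$ one block at a time.

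All these samplers propose indices from the sampling design and accept or reject them together. The target, however, gives $u$ a different distribution. What is that distribution, and how small can $m$ be if we sample from it?

**Our contribution.** Given $\theta$ and one extra scalar, the indices are independent and can be drawn by rejection sampling (Lemma 1). We then prove three results for the unchanged target of QKVT.

- The posterior error is controlled by the gradient of the bias, and can be small when the error in the likelihood is very large (Theorem 1).
- The efficiency of the new sampler is controlled by the Fisher information in $u$ about $\theta$. The variance of the estimator may diverge (Theorem 2).
- A single data-independent proposal per iteration cannot match this in a reversible sampler, however the proposal is designed (Theorem 3). The gap can be a power of $n$.

**Related approaches.** Maclaurin and Adams (2014) and Zhang and De Sa (2019) also draw inclusion variables from conditional distributions, and Cornish et al. (2019) and Prado et al. (2024) select observations by thinning. These methods target the exact posterior but take analytic bounds as input. Our sampler uses no bounds and retains the perturbation.

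The error bound in current use for this estimator is that of QKVT; see Quiroz et al. (2026). It concerns a fixed dimension and passes through the error in the likelihood. Theorem 1 has neither restriction. Deligiannidis et al. (2018) identify a slowly moving function of the auxiliary variables which suggests a square-root limit on the gain from autoregressive proposals. Theorem 3 uses that idea and applies to arbitrary proposals.

Our latent variable is an instance of the transformation of Hubbard (1959). The proofs use maximal correlation (Liu et al., 1994), a two-scale variance argument (Grunewald et al., 2009), Lipschitz perturbation of Poincaré inequalities (Cattiaux and Guillin, 2022), and an overlap comparison as in Yuan and Wang (2024).

**Article outline.** Section 2 derives the sampler. Section 3 studies its accuracy and efficiency and gives the lower bounds. Section 4 treats the two types of control variates in QKVT. The supplement contains the proofs.

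## 2. The Conditional Distribution of the Subsample

### 2.1. The estimator and the augmented posterior

Let $\Theta\subset\mathbb R^p$ be compact and convex with nonempty interior. The likelihood is $L=\exp\sum_{i=1}^n\ell_i$, the prior density $p_\Theta$ is positive and continuous, and the posterior is $\pi$. The terms $\ell_i$ and their control variates $q_i$ are continuously differentiable. Put $q=\sum_iq_i$ and $d_i=\ell_i-q_i$.

Write $\langle a\rangle=n^{-1}\sum_ia_i$ for a population average. For $u\in\{1,\dots,n\}^m$, write $\bar a_u=m^{-1}\sum_ja_{u_j}$. Define
$$X_i(\theta)=\frac nm\,d_i(\theta),\qquad Y_i=X_i-\langle X\rangle .$$
The estimator (3.1) of QKVT is
$$\widehat L(\theta,u)=\exp\Big\{q+\sum_{j=1}^mX_{u_j}-\frac12\sum_{j=1}^m(X_{u_j}-\bar X_u)^2\Big\}.$$
For uniform $u$, let $L_m(\theta)$ be its mean. The variance of the log-likelihood estimator is $\sigma_{LL}^2=m\langle Y^2\rangle$. The augmented posterior is $\bar\pi(\theta,u)\propto p_\Theta(\theta)\widehat L(\theta,u)$, and its marginal $\pi_m\propto p_\Theta L_m$ is the perturbed posterior. Conditional expectations below are under $\bar\pi$.

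For a stationary chain and a nonconstant $h\in L^2(\pi_m)$, the inefficiency factor $\mathrm{IF}(h)$ is the asymptotic variance of the average of $h(\theta)$ divided by $\mathrm{Var}_{\pi_m}h$. The computational time $\mathrm{CT}(h)$ is $1+\mathrm{IF}(h)$ times the expected number of evaluations of a single $d_i$ or $\nabla d_i$ per iteration.

### 2.2. A latent location variable

Extend $\bar\pi$ by a scalar $t$ with $t\mid\theta,u\sim\mathcal N(1+\bar X_u,\,1/m)$. Let $M(\tau)=\langle e^{\tau Y-Y^2/2}\rangle$, which depends on $\theta$.

**Lemma 1.** *For any data and any $m$:*

*(i) Given $(\theta,t)$, the indices are independent, with*
$$\Pr(u_j=i\mid\theta,t)\propto\exp\{-\tfrac12(X_i(\theta)-t)^2\}.$$

*(ii) With $Z$ standard normal, $L_m(\theta)/L(\theta)=\mathrm E\big[M(1+Z/\sqrt m)^m\big]$.*

The weights in (i) never exceed one, whatever the model. This is a consequence of the bias correction, and it gives the following sampler.

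> **Algorithm 1.** Given $(\theta,u)$:
>
> 1. Draw $t\sim\mathcal N(1+\bar X_u(\theta),1/m)$.
> 2. For each $j=1,\dots,m$, draw uniform indices $i$ until one is accepted, accepting with probability $\exp\{-\frac12(X_i(\theta)-t)^2\}$. Set $u_j$ to that index.
> 3. Discard $t$ and update $\theta$ with $u$ fixed, either (a) by a draw from $\bar\pi(\theta\mid u)$, or (b) by an MH step for $\bar\pi(\theta\mid u)$.

Steps 1 and 2 are Gibbs updates, so the algorithm always preserves $\bar\pi$.

### 2.3. Size and slope of the residuals

**Assumption 1.** There are $\lambda>0$, $A\ge1$ and $B\ge0$ such that:

- (A1) $\mathrm{Var}_\pi f\le\lambda^{-1}\mathrm E_\pi\|\nabla f\|^2$ for all continuously differentiable $f$.
- (A2) $n|d_i-\langle d\rangle|\le A$ on $\Theta$ for all $i$.
- (A3) $n^2\big\langle\{\partial_\omega(d-\langle d\rangle)\}^2\big\rangle\le\lambda B^2$ on $\Theta$ for all unit directions $\omega$.

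By (A1), every posterior standard deviation is at most $\lambda^{-1/2}$. Thus $B$ measures the change in the scaled residuals over that distance in one direction. It is often much smaller than $A$. We have $\sigma_{LL}^2\le A^2/m$, and the variance rule in Section 2.2 of QKVT takes $m$ of order $A^2$.

From now on $m\ge2A$ and $\delta=A/m$. Until Section 3.3, $C$ and $c$ denote positive absolute constants.

**Lemma 2.** *Under Assumption 1:*

*(i) From any state, Step 2 uses at most $\sqrt e\,(1+C\delta)\,m$ evaluations on average.*

*(ii) For every $F(\theta,u)$, $\mathrm{Var}\{\mathrm E(F\mid\theta,t)\mid\theta\}\le\delta^2\,\mathrm{Var}(F\mid\theta)$.*

*(iii) The Fisher information $\mathcal I(\theta)=\mathrm{Cov}(\nabla\log\widehat L\mid\theta)$ has operator norm at most $C\lambda B^2/m$.*

Part (ii) says that the new subsample is almost independent of the old one given $\theta$.

## 3. Accuracy and Efficiency

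### 3.1. Perturbation analysis

Let $\Gamma=\log(L_m/L)$ and $\Gamma_0=\frac12\langle Y^2\rangle-\frac m3\langle Y^3\rangle$.

**Theorem 1.** *Under Assumption 1:*

*(i) $\sup_\Theta\|\nabla\Gamma-\nabla\Gamma_0\|\le C\sqrt\lambda\,A^3B/m^3$.*

*(ii) $\|\pi_m-\pi\|_{\mathrm{TV}}\le C\,A^2B/m^2$.*

The term $\Gamma_0$ can be of order $A^3/m^2$, which exceeds the bound in (ii) by the factor $A/B$. This quantifies the heuristic in Section 3.3 of QKVT that most of the likelihood error cancels from the posterior.

If $\Psi$ is the skewness of the residuals, then
$$\Gamma_0=\frac{\sigma_{LL}^2}{2m}-\frac{\sigma_{LL}^3\Psi}{3\sqrt m}.$$
The normal approximation in QKVT gives the skewness term the coefficient $1/2$ instead of $1/3$, because it omits a third cumulant.

### 3.2. Sampling efficiency

**Theorem 2.** *Under Assumption 1, the following hold for every nonconstant $h\in L^2(\pi_m)$.*

*(i) If $A^2B/m^2\le c$, then Algorithm 1 with Step 3(a) satisfies*
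$$\mathrm{IF}(h)\le1+CB^2/m .$$

*(ii) Suppose Step 3(b) uses a proposal that does not depend on $u$ and has steps of length at most $s/\sqrt\lambda$. Let $\mathrm{IF}_{\mathrm{MH}}$ refer to the ideal MH chain for $\pi_m$ with the same proposal. If $CsB<\sqrt m$, then*
$$1+\mathrm{IF}(h)\le\frac{1+\delta^2}{1-\delta^2}\cdot\frac{1+\mathrm{IF}_{\mathrm{MH}}(h)}{1-CsB/\sqrt m}.$$

For $B\ge1$, a subsample of order $A\sqrt{B/\varepsilon}+B^2$ therefore gives posterior error at most $\varepsilon\le1$ and a bounded loss of efficiency. The variance $\sigma^2_{LL}$ need not be bounded.

### 3.3. Subsampling with blind proposals for $u$

The lower bounds concern regular models. Here $p$ is fixed, and $\Theta$ is a closed ball of fixed radius centred at the posterior mode $\theta^\star$.

**Assumption 2.** The functions $\log\pi$ and $d_i$ are twice continuously differentiable. There are constants $c_1,C_1>0$ and a sequence $\eta\to0$ with $n\eta^2\to\infty$ such that:

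- (B1) $c_1nI\preceq-\nabla^2\log\pi\preceq C_1nI$ on $\Theta$.
- (B2) $|d_i|$, $\|\nabla d_i\|$ and $\|\nabla^2d_i\|$ are at most $\eta$ on $\Theta$.
- (B3) There are disjoint pairs $(i_k,j_k)$ with $d_{i_k}-d_{j_k}\ge c_1\eta$ on $\Theta$, such that $\xi=\sum_k\nabla(d_{i_k}-d_{j_k})(\theta^\star)$ has $\|\xi\|\ge c_1n\eta$.

Condition (B3) requires the residuals and their slopes to vary across observations on the scale $\eta$. For example, in a one-parameter exponential family, approximating the sufficient statistic gives $d_i=\theta r_i$. If $\Theta$ stays away from zero and the $r_i$ have variance of order $\eta^2$, then pairing the largest $r_i$ with the smallest gives (B3).

Assumption 1 now holds for large $n$, with
$$\lambda=c_1n,\qquad A=2n\eta,\qquad B=A/\sqrt\lambda\asymp\sqrt n\,\eta .$$
In this subsection, constants may depend on $p$, $c_1$, $C_1$ and the radius.

To define a blind proposal, suppose that the data are stored in an order $\varsigma$, a permutation from addresses to observations. A sampler carries a variable $v$ on any space, with reference law $\nu$. It determines $m$ addresses $a(v)$, which are uniform on $\{1,\dots,n\}^m$ under $\nu$. The subsample is $u=\varsigma(a(v))$, and the target is proportional to $p_\Theta(\theta)\widehat L(\theta,u)\,d\theta\,\nu(dv)$.

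We call the sampler *blind* if:

- it is reversible for this target;
- each iteration draws one proposal $v'\sim\mathcal K(\theta,v,\cdot)$ and ends with either $v$ or $v'$;
- $\nu$, $a$ and $\mathcal K$ do not depend on $\varsigma$.

The acceptance rule and the new value of $\theta$ are unrestricted and may use all the data. The class includes independent PM, block PM with any blocks, any autoregressive Gaussian encoding of the indices, and the random-scan form of the perturbed sampler of Dang et al. (2019). The copula sampler in Section 3.4 of QKVT uses a different estimator and is not covered.

**Theorem 3.** *Under Assumption 2 there is a constant $C_2$ such that the following hold for large $n$ and $C_2A\le m\le n/C_2$.*

*(i) If also $\|\nabla\langle(d-\langle d\rangle)^3\rangle(\theta^\star)\|\ge c_1\eta^3$, then*
$$\|\pi_m-\pi\|_{\mathrm{TV}}\ge c\min(1,A^2B/m^2).$$

*(ii) Let $h(\theta)=\xi^T\theta$. For every blind sampler and at least $99\%$ of the orders $\varsigma$,*
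$$1+\mathrm{IF}(h)\ge c\,A^2B^2/m^2 .$$
*If an iteration uses at least order $m$ evaluations, then $\mathrm{CT}(h)\ge c\,AB$.*

Evaluating $\widehat L$ at a new $\theta$ takes $m$ evaluations, so the last condition covers the samplers listed above. It excludes schemes that make many separate decisions about $u$ between updates of $\theta$. For independent and block PM the storage order is irrelevant, and the bound holds for every order.

**Corollary 1.** *Under Assumption 2, fix $\varepsilon\in(0,1]$ and take $m=\lceil CA\sqrt{B/\varepsilon}\,\rceil$. Then $\|\pi_m-\pi\|_{\mathrm{TV}}\le\varepsilon$. Algorithm 1 with Step 3(a) has $\sup_h\mathrm{IF}(h)\to1$, and it can be implemented with*
$$\sup_h\mathrm{CT}(h)=O(A\sqrt B)=O(n^{5/4}\eta^{3/2}).$$

This improves on the lower bound for blind samplers by the factor $\sqrt B\asymp(n\eta^2)^{1/4}$. At this subsample size, $\sigma_{LL}^2\asymp n^{3/4}\eta^{1/2}$ grows faster than $\sqrt n$, yet the draws are asymptotically as efficient as independent ones. Under the skewness condition of Theorem 3(i), no $m\ge C_2A$ of smaller order gives a small posterior error.

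## 4. Applications

We count the cost of sampling and leave out the one-time cost of constructing the control variates.

### 4.1. Parameter expanded control variates with many parameters

Let $\ell_i(\theta)=f_i(x_i^T\theta)$, with $n\ge3$ and $p\ge\sqrt n$. Let $\pi^0$ be the posterior on a compact convex set $\Theta^0$. Suppose that, for some $C_0\ge1$,
$$|f_i'''|\le C_0,\quad\|x_i\|^2\le C_0p,\quad\frac1n\sum_ix_ix_i^T\preceq C_0I,\quad-\nabla^2\log\pi^0\succeq\frac n{C_0}I .\tag{4.1}$$
Let $q_i$ be the second order Taylor polynomial of $\ell_i$ at the posterior mean $\bar\theta$. Fix $k\ge1$ and put
$$r=6C_0\sqrt{kp\log n/n},\qquad\Theta=\{\theta\in\Theta^0:\max_i|x_i^T(\theta-\bar\theta)|\le r\}.$$

**Corollary 2.** *There is a constant $C'$, depending only on $C_0$ and $k$, such that the following hold when $0<\varepsilon\le1$ and*
$$m\ge C'\varepsilon^{-1/2}\,p^2n^{-3/4}\log^2n .$$

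*(i) $\|\pi_m-\pi^0\|_{\mathrm{TV}}\le\varepsilon+2n^{-2k}$.*

*(ii) Use Step 3(b) as in Theorem 2, with $\lambda=n/C_0$ and $s\le3$. Then, uniformly in $h$ as $n\to\infty$,*
$$1+\mathrm{IF}(h)\le(1+o(1))\{1+\mathrm{IF}_{\mathrm{MH}}(h)\}.$$

*(iii) The $n$ constraints defining $\Theta$ need not be checked. Omitting them changes a stationary run of $T$ such iterations with probability at most $4Tn^{-k}$.*

The variance rule gives $m\asymp A^2\asymp p^3\log^3n/n$ here, which is $o(n)$ only for $p=o(n^{2/3}/\log n)$. Corollary 2 extends this range to $p=o(n^{7/8}/\log n)$. For fixed $\varepsilon$ and $p\le n^{3/4}/\log^2n$, the subsample costs $O(p^2)$ arithmetic operations per iteration, the same order as evaluating the quadratic $q$. By comparison, general total variation guarantees for the Laplace approximation require $p\ll\sqrt n$ (Katsevich, 2023).

### 4.2. Data expanded control variates

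Suppose that the data lie in a compact set of dimension $\tilde p>3$ and are grouped into $K$ clusters of radius $O(K^{-1/\tilde p})$. For a smooth model, Taylor's theorem gives (B2) with $\eta\asymp K^{-3/\tilde p}$. Assume that (B1) and (B3) also hold, and add $K$ to the cost of an iteration.

The variance rule, Theorem 3 and Corollary 1 give the costs $K+n^2\eta^2$, $K+n^{3/2}\eta^2$ and $K+n^{5/4}\eta^{3/2}$, respectively. Table 1 minimizes them over $K$. The last two minimizers satisfy $n\eta^2\to\infty$ because $\tilde p>3$.

*Table 1. Order of the cost with the best number of clusters.*

| Sampler | Cost | Sublinear in $n$ |
|---|---|---|
| Independent PM, variance rule | $n^{2\tilde p/(\tilde p+6)}$ per iteration | for $\tilde p<6$ |
| Any sampler in Theorem 3(ii) | at least $n^{3\tilde p/(2\tilde p+12)}$ | only if $\tilde p<12$ |
| Algorithm 1 | at most $n^{5\tilde p/(4\tilde p+18)}$ | for $\tilde p<18$ |

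## 5. Conclusions and Future Research

The variance constraint in Subsampling MCMC comes from the way the subsample is proposed. The bias correction supplies a Gibbs update that removes it. In both applications, accuracy alone then determines our choice of $m$.

The guarantees concern stationary chains and bounded residuals, and we have not tested the sampler numerically. The lower bounds hold the estimator and its control variates fixed. In fixed dimension, subtracting $d_i(\theta^\star)$ from each residual can reduce the cost further when the mode is known. That device adds nothing in Section 4.1, where the residuals already vanish at the expansion point. It remains open to extend Theorem 3 to growing dimension and to find the corresponding limit for nonreversible samplers.

# Supplement

## S1. Proofs

We use two standard facts.

**(F1)** Suppose that a density on a convex set has log-Hessian at most $-\lambda I$. Then it satisfies the Poincaré inequality with constant $1/\lambda$, and every $\Lambda$-Lipschitz $f$ satisfies $\mathrm Ee^{z(f-\mathrm Ef)}\le e^{z^2\Lambda^2/(2\lambda)}$ for real $z$ (Bakry et al., 2014, Chapters 4 and 5).

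**(F2)** Suppose that $h$ has mean zero, variance one and autocovariances $(h,T^lh)$, where $T$ is a self-adjoint contraction. Then, by the spectral theorem,
$$1+\mathrm{IF}(h)=2\sup_F\frac{(h,F)^2}{(F,(I-T)F)}.$$
See Sherlock (2024, equation (8)) for an equivalent form.

### Proof of Lemma 1

Completing the square gives
$$\sum_jX_{u_j}-\frac12\sum_j(X_{u_j}-\bar X_u)^2-\frac m2(t-1-\bar X_u)^2=mt-\frac m2-\frac12\sum_j(X_{u_j}-t)^2,$$
which proves (i). Put $\tau=t-\langle X\rangle$. Since $\log L=q+m\langle X\rangle$, the same identity for $(Y,\tau)$ gives
$$\frac{\widehat L}{L}=\sqrt{\frac m{2\pi}}\int e^{-m(\tau-1)^2/2}\prod_je^{\tau Y_{u_j}-Y_{u_j}^2/2}\,d\tau .\tag{S1}$$
Averaging over uniform $u$ proves (ii). ∎

### Preliminary estimates

Given $(\theta,\tau)$, each index equals $i$ with probability $w_i/n$, where $w_i=e^{\tau Y_i-Y_i^2/2}/M(\tau)$. Given $(\theta,u)$, we have $\tau=1+\bar Y_u+Z/\sqrt m$.

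Under Assumption 1, $|Y_i|\le\delta$ and $1/m\le\delta\le1/2$. Write $O_*(a)$ for a quantity bounded by $Ca\,e^{C|\tau|}$. Since $|\tau|\le3/2+|Z|$, such a quantity is $O(a)$ in mean and in root mean square given $\theta$. Jensen's inequality gives $M\ge e^{-\delta^2/2}$. Using $\langle Y\rangle=0$, we obtain
$$1/M=1+O_*(\delta^2),\qquad w_i=1+O_*(\delta),\qquad\partial_\tau w_i=w_i(Y_i-\langle wY\rangle)=O_*(\delta).\tag{S2}$$

Given $\theta$, the density of $\tau$ is proportional to $e^{-m(\tau-1)^2/2}M(\tau)^m$. The derivative $(\log M)''$ is a variance of $Y$, so it is at most $\delta^2$. By (F1),
$$\mathrm{Var}\{\phi(\tau)\mid\theta\}\le\frac{\mathrm E\{\phi'(\tau)^2\mid\theta\}}{m(1-\delta^2)}.\tag{S3}$$

For a unit vector $\omega$, put $g_i=\partial_\omega Y_i$. Then $\langle g\rangle=0$ and $\langle g^2\rangle\le\lambda B^2/m^2$.

### Proof of Lemma 2

(i) By Jensen's inequality, a candidate is accepted with probability at least $e^{-(\tau^2+\delta^2)/2}$. The expected number of candidates per slot is therefore at most
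$$e^{\delta^2/2}(1-1/m)^{-1/2}\exp\Big\{\frac{(1+\delta)^2}{2(1-1/m)}\Big\}\le\sqrt e\,(1+C\delta).$$

(ii) Let $\phi(\tau)=\mathrm E(F\mid\theta,\tau)$. Then $\phi'=\mathrm{Cov}(F,\sum_jY_{u_j}\mid\theta,\tau)$, so $\phi'^2\le m\delta^2\mathrm{Var}(F\mid\theta,\tau)$. By (S3),
$$\mathrm{Var}(\phi\mid\theta)\le\frac{\delta^2}{1-\delta^2}\{\mathrm{Var}(F\mid\theta)-\mathrm{Var}(\phi\mid\theta)\}.$$
Rearranging gives the claim.

(iii) By (S1), $\partial_\omega\log(\widehat L/L)=\mathrm E(H\mid\theta,u)$, where $H=\sum_j(\tau-Y_{u_j})g_{u_j}$. Hence $\omega^T\mathcal I\omega\le\mathrm{Var}(H\mid\theta)$.

Given $\tau$, the sum $H$ has variance $O_*(m\langle g^2\rangle)$ and mean $m\langle w(\tau-Y)g\rangle$. By (S2), this mean has $\tau$-derivative $O_*(m\langle g^2\rangle^{1/2})$. By (S3), its variance is $O(m\langle g^2\rangle)$. Thus $\mathrm{Var}(H\mid\theta)\le Cm\langle g^2\rangle\le C\lambda B^2/m$. ∎

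### Proof of Theorem 1

All expectations in the proof of (i) are conditional on $\theta$. Differentiating Lemma 1(ii) gives $\partial_\omega\Gamma=m\,\mathrm E\langle w(\tau-Y)g\rangle$. For $|y|\le\delta$,
$$(\tau-y)e^{\tau y-y^2/2}=\tau+(\tau^2-1)y+\tfrac12(\tau^3-3\tau)y^2+O_*(\delta^3).$$
The first term contributes nothing because $\langle g\rangle=0$. By (S2),
$$\partial_\omega\Gamma=m\,\mathrm E(\tau^2-1)\langle Yg\rangle+\frac m2\,\mathrm E(\tau^3-3\tau)\langle Y^2g\rangle+O(\sqrt\lambda B\delta^3).$$

Now $\mathrm E(\tau-1)=\mathrm E\langle wY\rangle=O(\delta^2)$ and $\mathrm E(\tau-1)^2=1/m+O(\delta^2)$. Hence $\mathrm E(\tau^2-1)=1/m+O(\delta^2)$. Also, $\tau^3-3\tau=-2+3(\tau-1)^2+(\tau-1)^3$ has mean $-2+O(\delta)$. Therefore
$$\partial_\omega\Gamma=\langle Yg\rangle-m\langle Y^2g\rangle+O(\sqrt\lambda B\delta^3).$$
The two leading terms equal $\partial_\omega\Gamma_0$, which proves (i). Their sum is at most $2\sqrt\lambda B\delta^2$ in absolute value, so
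$$\kappa:=\lambda^{-1/2}\sup_\Theta\|\nabla\Gamma\|\le CA^2B/m^2.\tag{S4}$$

Let $f=(\pi_m/\pi)^{1/2}$, so that $\nabla f=\frac12f\nabla\Gamma$. By (A1), $1-(\mathrm E_\pi f)^2\le\kappa^2/4$. By the Cauchy–Schwarz inequality,
$$\|\pi_m-\pi\|_{\mathrm{TV}}=\tfrac12\mathrm E_\pi|(f-1)(f+1)|\le\{1-(\mathrm E_\pi f)^2\}^{1/2}\le\kappa/2 .$$
This proves (ii). ∎

### Proof of Theorem 2

Work in $L^2(\bar\pi)$ and standardize $h$. Write $\bar F=\mathrm E(F\mid\theta)$ and $F_\perp=F-\bar F$.

Steps 1 and 2 act as the positive self-adjoint operator $RF=\mathrm E\{\mathrm E(F\mid\theta,t)\mid\theta,u\}$. It fixes functions of $\theta$. By Lemma 2(ii), it has norm at most $\delta^2$ on their orthogonal complement. Hence
$$(F,(I-R)F)\ge(1-\delta^2)\|F_\perp\|^2.\tag{S5}$$

**Part (i).** Choose $c$ so that $\kappa\le1$ in (S4), and let $f$ be as above. Given a continuously differentiable $G$, choose a constant $a$ with $\mathrm E_\pi\{(G-a)f\}=0$. By (A1),
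$$\|(G-a)f\|_{L^2(\pi)}\le\lambda^{-1/2}\|f\nabla G\|_{L^2(\pi)}+\tfrac12\|(G-a)f\|_{L^2(\pi)}.$$
Thus $\pi_m$ satisfies the Poincaré inequality with constant $4/\lambda$.

Let $F$ be a mean-zero function of $u$. We have $\nabla\bar F=\mathrm{Cov}(F,\nabla\log\widehat L\mid\theta)$, and so $\|\nabla\bar F\|^2\le\|\mathcal I\|\,\mathrm{Var}(F\mid\theta)$. The Poincaré inequality and Lemma 2(iii) give $\|\bar F\|^2\le\gamma\|F_\perp\|^2$ with $\gamma=CB^2/m$. Together with (S5), this yields
$$\|\bar F\|^2\le\frac\gamma{1+\gamma}\|F\|^2,\qquad(F,(I-R)F)\ge\frac{1-\delta^2}{1+\gamma}\|F\|^2 .$$

Let $P=\mathrm E(\cdot\mid u)$. By duality, the first inequality gives $\|Ph\|^2\le\gamma/(1+\gamma)$. The second shows that $0\le PRP\le1-(1-\delta^2)/(1+\gamma)$ on mean-zero functions of $u$. Since $Rh=h$, the autocovariance at lag $l\ge1$ is $(Ph,(PRP)^{l-1}Ph)$. Summing gives
$$1\le\mathrm{IF}(h)\le1+2\gamma/(1-\delta^2).$$

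**Part (ii).** Let $S$ be the operator of Step 3(b), and put $\mathcal E_S(F)=(F,(I-S)F)$. The autocovariances are $(h,T^lh)$ with $T=R^{1/2}SR^{1/2}$, and
$$(F,(I-T)F)=(F,(I-R)F)+\mathcal E_S(R^{1/2}F).$$
We have $\bar F=R^{1/2}F-R^{1/2}F_\perp$ and $\mathcal E_S(R^{1/2}F_\perp)\le2\delta^2\|F_\perp\|^2$. The triangle inequality for $\mathcal E_S^{1/2}$, (S5) and the Cauchy–Schwarz inequality give
$$\mathcal E_S(\bar F)\le\frac{1+\delta^2}{1-\delta^2}\,(F,(I-T)F).$$

Integrating the score along the segment from $\theta$ to a proposed $\theta'$ gives
$$\|\bar\pi(\cdot\mid\theta)-\bar\pi(\cdot\mid\theta')\|_{\mathrm{TV}}\le\tfrac12\|\theta-\theta'\|\sup_\Theta\|\mathcal I\|^{1/2}\le CsB/\sqrt m .$$
Apply $\min(ab,a'b')\ge\min(a,a')\min(b,b')$ to the stationary MH flow, with $b=\bar\pi(u\mid\theta)$ and $b'=\bar\pi(u\mid\theta')$, and sum over $u$. This gives
$$\mathcal E_S(\bar F)\ge(1-CsB/\sqrt m)\,\mathcal E_{\mathrm{MH}}(\bar F),$$
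where $\mathcal E_{\mathrm{MH}}$ is the Dirichlet form of the ideal chain. Since $(h,F)=(h,\bar F)$, the claim follows from (F2). ∎

### Proof of Theorem 3

Under Assumption 2, $Y_i$ and its first two derivatives are bounded by $\delta$. The gradient and Hessian of $\log(\widehat L/L)$ are therefore $O(A)=o(n)$, uniformly in $u$. The same is true of $\Gamma$, by Lemma 2(iii) and the identities
$$\nabla\Gamma=\mathrm E\{\nabla\log(\widehat L/L)\mid\theta\},\qquad\nabla^2\Gamma=\mathrm E\{\nabla^2\log(\widehat L/L)\mid\theta\}+\mathcal I .$$
Consequently $\pi$, $\pi_m$ and every $\bar\pi(\cdot\mid u)$ have log-Hessians between $-CnI$ and $-cnI$, and modes within $o(1)$ of $\theta^\star$. On $\Theta$, each lies between constant multiples of two Gaussian densities centred at its mode, with covariances of order $I/n$. These conclusions need only $m\ge2A$.

**Part (i).** The vector $\zeta=-\frac m3\nabla\langle Y^3\rangle(\theta^\star)$ has norm at least $cA\delta^2$. By Theorem 1(i), within distance $2n^{-1/2}$ of $\theta^\star$,
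$$\nabla\Gamma=\zeta+O\{A\delta^2(\delta+A^{-1}+n^{-1/2})\}.$$
Let $\|\theta-\theta^\star\|\le n^{-1/2}$ and $\theta'=\theta+n^{-1/2}\zeta/\|\zeta\|$. For large $C_2$ and $n$, we have $\Gamma(\theta')-\Gamma(\theta)\ge2z$, where $z=cB\delta^2$. The ratio $\pi_m/\pi$ therefore differs from one by at least $1-e^{-z}$ at $\theta$ or at $\theta'$. At both points $\pi\ge cn^{p/2}$. Integrating over $\theta$ proves (i).

**Part (ii).** Take $C_2\ge4$. On the event $\tau\ge1/2$, condition (B3) gives
$$\beta_k:=\tfrac12\log\frac{w_{i_k}}{w_{j_k}}=\tfrac12(Y_{i_k}-Y_{j_k})\{\tau-\tfrac12(Y_{i_k}+Y_{j_k})\}\ge c_1\delta/16 .$$
Put $b=\tanh(c_1\delta/16)$, which is of order $\delta$. Let $N_i$ count the occurrences of $i$ in $u$. We apply (F2) to
$$F(u)=\sum_k\varphi(N_{i_k}-N_{j_k}),\qquad\varphi(z)=\operatorname{sgn}z-\tfrac b2|\operatorname{sgn}z| .$$

*Step 1: $F$ moves slowly.* Let $\mathcal E_\varsigma$ be the Dirichlet form of the sampler. By reversibility, $\mathcal E_\varsigma(F)$ is the mean square of the positive part of the actual increment of $F$. That increment is either zero or the proposed increment $\Delta$. Hence $\mathcal E_\varsigma(F)\le\mathrm E(\Delta_+^2\mid\varsigma)$.

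Let $\varsigma$ be uniform. The normalizing constant of the target does not depend on $\varsigma$, because $a(v)$ is uniform under $\nu$. Condition on $\theta,\tau,v,v'$, and on everything about $\varsigma$ except which of the two addresses of each pair holds $i_k$.

Let $\chi_k=1$ if the smaller address holds $i_k$, and $\chi_k=-1$ otherwise. Let $D_k$ be the count of the smaller address minus the count of the larger in $a(v)$, and define $D_k'$ from $a(v')$. Then $N_{i_k}-N_{j_k}=\chi_kD_k$. Because the proposal is blind, the conditional law of the signs is proportional to $\prod_k\exp(\beta_k\chi_kD_k)$. They are thus independent, with means $\tanh(\beta_kD_k)$.

Only pairs with $\operatorname{sgn}D_k\ne\operatorname{sgn}D_k'$ contribute to $\Delta$. When $\tau\ge1/2$, the conditional mean of such a contribution is:

- equal to $-b/2$ if $D_k=0$;
- at most $-b+b/2$ if $D_k'=0$;
- at most $-2b$ if $D_k$ and $D_k'$ have opposite signs.

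Suppose there are $J\ge1$ such pairs. Then $\Delta\le W-Jb/2$, where $W$ is a sum of $J$ independent centred variables bounded by $4$. Since $\mathrm EW^4\le CJ^2$, the conditional mean of $\Delta_+^2$ is at most
$$\mathrm E(W^2;\,W>Jb/2)\le\frac{4\,\mathrm EW^4}{J^2b^2}\le\frac C{\delta^2}.$$
The event $\tau<1/2$ has probability at most $e^{-m/32}$, and $|\Delta|\le4m$, so it contributes $O(1)$. The average of $\mathcal E_\varsigma(F)$ over $\varsigma$ is therefore $O(\delta^{-2})$. By Markov's inequality, $\mathcal E_\varsigma(F)\le C/\delta^2$ for at least $99\%$ of the orders.

*Step 2: $F$ is correlated with $h$.* For every $\varsigma$, the pair $(\theta,u)$ has law $\bar\pi$. Write
$$\phi(\theta,\tau):=\mathrm E(F\mid\theta,\tau)=\sum_k\psi(w_{i_k}/n,\,w_{j_k}/n).$$
Here $\psi(\alpha_1,\alpha_2)$ is the mean of $\varphi(N_1-N_2)$ for $m$ multinomial trials with cell probabilities $\alpha_1,\alpha_2,1-\alpha_1-\alpha_2$. Its two partial derivatives are $m\,\mathrm E\{\varphi(D\pm1)-\varphi(D)\}$, where $D$ is the count difference from $m-1$ trials. Since $\Pr(D\ne0)=O_*(m/n)$, they equal $\pm m\{1+O_*(\delta+m/n)\}$.

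By (S2) and $\langle\nabla Y\rangle=0$,
$$\nabla_\theta w_i=w_i\{(\tau-Y_i)\nabla Y_i-\langle w(\tau-Y)\nabla Y\rangle\}=\tau\nabla Y_i+O_*(\delta^2).$$
It follows that
$$\nabla_\theta\phi=\tau\sum_k\nabla(d_{i_k}-d_{j_k})+O_*\{A(\delta+m/n)\},\qquad\partial_\tau\phi=O_*(A).$$

Differentiating $\bar F=\mathrm E(\phi\mid\theta)$ gives
$$\nabla\bar F=\mathrm E(\nabla_\theta\phi\mid\theta)+\mathrm{Cov}\{\phi,\ m\langle w(\tau-Y)\nabla Y\rangle\mid\theta\}.$$
Both arguments of the covariance have $\tau$-derivatives $O_*(A)$. By (S3), the covariance is $O(A^2/m)=O(A\delta)$. Since $\mathrm E(\tau\mid\theta)=1+O(\delta^2)$,
$$\nabla\bar F(\theta)=\xi+O\{A(\delta+m/n+\|\theta-\theta^\star\|)\}.$$

By (F1), the standard deviation of $\bar F-h$ under $\pi_m$ is at most $CB\{\delta+m/n+o(1)\}$. By the Gaussian bounds on $\pi_m$, that of $h=\xi^T\theta$ is at least $cB$. For large $C_2$ and $n$, therefore,
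$$\mathrm{Cov}(h,F)^2\ge cB^2\,\mathrm{Var}\,h .$$

Steps 1 and 2 and (F2) give $1+\mathrm{IF}(h)\ge cB^2\delta^2$. Finally, $\mathrm{IF}\ge0$, so
$$m\{1+\mathrm{IF}(h)\}\ge\max(m,\,cA^2B^2/m)\ge\sqrt c\,AB .\qquad∎$$

### Proof of Corollary 1

The error bound follows from Theorem 1. Since $B^2/m=O(n^{-1/4}\eta^{1/2})$, Theorem 2(i) and its proof give $\sup_h\mathrm{IF}(h)\to1$. Step 2 of the algorithm costs $O(m)$ by Lemma 2.

It remains to implement Step 3(a). As shown in the proof of Theorem 3, $\bar\pi(\cdot\mid u)$ has curvature of order $n$ and an interior mode $\theta_u$. Projected gradient ascent from the current $\theta$ reaches a point with gradient norm at most $\sqrt n$ in $O\{\log(2+\sqrt n\|\theta-\theta_u\|)\}$ steps. At stationarity this number has bounded mean.

Strong concavity supplies a Gaussian envelope at that point. In fixed dimension, the upper curvature bound keeps the acceptance probability of rejection sampling bounded away from zero. An exact draw therefore takes $O(1)$ evaluations of $\widehat L$ and its gradient on average. ∎

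## S2. Checking the Assumptions for Generalized Linear Models

### Proof of Corollary 2

Put $\lambda=n/C_0$ and $E=\{\max_i|x_i^T(\theta-\bar\theta)|>r/2\}$. By (F1), (4.1) and a union bound,
$$\pi^0(E)\le2n\exp\{-\lambda r^2/(8C_0p)\}\le2n^{-2k}.$$
The restriction $\pi$ of $\pi^0$ to the convex set $\Theta$ satisfies (A1). It is within $2n^{-2k}$ of $\pi^0$ in total variation, and $\pi(E)\le\pi^0(E)$.

On $\Theta$, Taylor's theorem gives $|d_i|\le C_0r^3/6$ and $|\partial_\omega d_i|\le C_0r^2|x_i^T\omega|/2$. Thus (A2) and (A3) hold with
$$A=C_0nr^3,\qquad B=C_0^2\sqrt n\,r^2 .$$
Since $p\ge\sqrt n$, we have $A\ge1$ and $B\ge\log n$. Moreover,
$$A\sqrt B=C_0^2n^{5/4}r^4\asymp p^2n^{-3/4}\log^2n,\qquad\frac{B^2}{A\sqrt B}=C_0^2n^{-1/4}.$$
For large $C'$, we therefore have $m\ge2A$, $\delta\to0$, $B^2/m\to0$ and $\kappa\le\varepsilon$ in (S4). Theorems 1 and 2 give (i) and (ii).

For (iii), $\Gamma$ is $\sqrt\lambda$-Lipschitz, so (F1) and Jensen's inequality give $\mathrm E_\pi(\pi_m/\pi)^2\le e^2$. Hence $\pi_m(E)\le e\,\pi(E)^{1/2}\le4n^{-k}$. A proposal changes each $x_i^T\theta$ by at most $3C_0\sqrt{p/n}\le r/2$. It can therefore violate one of the $n$ constraints only if the current state lies in $E$. A union bound over the $T$ iterations completes the proof. ∎
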